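# An Asymptotically Minimax Mixed Lognormal Estimator of a Risk Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a heterogeneous portfolio of $T$ policies, the claim counts may be modeled as Poisson variables whose means $\lambda$ follow an unknown risk distribution $F$. Carriere (1993) estimated $F$ by a lognormal mixture that reproduces empirical moments, and proved uniform consistency when $F$ is continuous and determined by its moments. We construct a lognormal mixture that is uniformly consistent for every continuous $F$. If all moments of $F$ are also finite, it eventually reproduces each empirical moment. For distributions whose density satisfies $\sqrt\lambda f(\lambda)\le B$, with or without a non-degenerate bound on $\int\exp(a\lambda^\alpha)\,dF$, we find the asymptotic minimax risk in the uniform distance, including its constant. This risk is $\pi B/(4\sqrt{\log T})$ when there is no tail bound or $\alpha<1$. Its constant changes at $\alpha=1$, and its order changes for $\alpha>1$. The new estimator attains all these risks without knowing the class. We also prove that Carriere's own estimator has the minimax order under a tail bound with $\alpha\ge1$.

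**Keywords:** Risk distribution, Poisson mixtures, moment problems, uniform distance, exact minimax constant, adaptation.

**Abbreviated Title:** Minimax Lognormal Estimator

## 1. Introduction

Let the claim counts $N_1,\dots,N_T$ of a portfolio be independent, with common probability function

$$p_F(k)=\int\frac{e^{-\lambda}\lambda^k}{k!}\,dF(\lambda),\qquad k=0,1,\dots,\tag{1.1}$$

where $F$ is an unknown distribution on $[0,\infty)$. Continuity of $F$ will include the condition $F(0)=0$. Let $\hat p$ be the empirical probability function and write $(n)_k=n(n-1)\cdots(n-k+1)$. The empirical version of the moment $m_k=\int\lambda^kdF$ is

$$\hat m_k=\frac1T\sum_{i=1}^T(N_i)_k.\tag{1.2}$$

With $\Phi$ the standard normal distribution function, we study estimators of the form

$$\tilde F(\lambda)=\sum_{j=1}^{\rho}\pi_j\,\Phi\Big(\frac{\log(\lambda/\beta_j)}{\sigma}\Big).\tag{1.3}$$

Errors are measured in the supremum norm $\|\cdot\|$.

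For $\alpha>0$, $a\ge0$ and $B>0$, let $\mathcal F=\mathcal F(\alpha,a,B,K)$ consist of the distributions with a density $f$ such that

$$\sqrt\lambda f(\lambda)\le B,\qquad\int\exp(a\lambda^\alpha)\,dF(\lambda)\le K.\tag{1.4}$$

We always assume that $K>2B\int_0^{1/(2B)}\exp(au^{2\alpha})\,du$. The right side is the least value of the integral in (1.4) that the density bound allows. The choice $a=0$ places no restriction on the tail. Put $\ell=\log T$ and $\gamma=\int_0^1r^{2\alpha-1}(1-r^2)^{-1/2}dr$, and define

$$\Omega_T=\begin{cases}2\sqrt\ell,& a=0\text{ or }\alpha<1,\\[2mm] 2\left(\dfrac{\sqrt{a(1+a)}}{\operatorname{arsinh}\sqrt a}\,\ell\right)^{1/2},& a>0,\ \alpha=1,\\[4mm] \dfrac{2\alpha}{2\alpha-1}\left(\dfrac a\gamma\right)^{1/(2\alpha)}\left(\dfrac{2\alpha}{\alpha-1}\,\dfrac{\ell}{\log\ell}\right)^{1-1/(2\alpha)},& a>0,\ \alpha>1.\end{cases}\tag{1.5}$$

Our main result, Theorem 7, gives one estimator $\tilde F$ of the form (1.3) that is uniformly consistent for every continuous $F$ and satisfies, for every class $\mathcal F$,

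$$\sup_{F\in\mathcal F}E\|\tilde F-F\|\ \sim\ \inf_{\hat F}\sup_{F\in\mathcal F}E\|\hat F-F\|\ \sim\ \frac{\pi B}{2\Omega_T}.\tag{1.6}$$

The infimum is over all estimators.

We now compare this with earlier work. Lindsay (1989) obtained a discrete estimator from the determinants of moment matrices, and Carriere (1993) smoothed it into the form (1.3). Carriere's Theorem 5 gives convergence of the moments and uniform consistency for continuous $F$ determined by its moments. It gives no rate, and our Theorem 8 supplies one for that estimator. Consistency without moment determinacy is already known for other estimators, beginning with the work of Tucker (1963) and Simar (1976).

Zhang (1995) and Loh and Zhang (1996) bounded pointwise and weighted $L^p$ risks by Fourier methods, but their upper and lower bounds do not coincide for Poisson mixtures. For a density on a bounded interval and integrated squared error, Hengartner (1997) found the optimal rate, and Roueff and Rydén (2005) found the constant. Klaassen and Mnatsakanov (2020) obtained optimal rates for $F$ under integrated squared error, and Miao et al. (2021) did so in the Wasserstein distance for bounded supports. Comte and Genon-Catalot (2015) studied $L^2$ density estimation on the half-line. We know of no earlier result that gives the exact constant for the uniform distance or attains it adaptively over tails.

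## 2. A Weighted Moment Problem

In this section $\alpha\ge1$. We find the highest frequency $\omega$ at which finitely many moments control the mean of $\cos\omega u$. Ganzburg (2008) studies the general connection between weighted polynomials and functions of exponential type. Here we prove the two statements that we need. Throughout the paper, $C$ and $c_0$ are positive constants that may change from line to line.

For $n,c>0$ define

$$\alpha^*=\frac{2\alpha}{2\alpha-1},\qquad X=\Big(\frac{n\gamma}c\Big)^{1/(2\alpha)},\qquad\Lambda=\Lambda(n,c)=\frac{\alpha^*n}{X}.\tag{2.1}$$

Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. We use the potential associated with exponential weights (Mhaskar and Saff, 1984),

$$V(z)=\int_0^12\alpha r^{2\alpha-1}g(z/r)\,dr.$$

It is continuous. An integration by parts gives, for real $x$,

$$V(x)\le\gamma|x|^{2\alpha},\quad\text{with equality if }|x|\le1.\tag{2.2}$$

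Up to a constant, $g$ is the logarithmic potential of the arcsine law. Hence $V(z)=\text{const}+\int_{-1}^1\log|z-x|\,v(x)\,dx$, where

$$v(x)=\frac{2\alpha}\pi\int_0^{\sqrt{1-x^2}}(x^2+\xi^2)^{\alpha-1}d\xi.$$

The function $v$ is continuous and $\pi v(0)=\alpha^*$. In the upper half-plane, $\partial V/\partial y$ is the Poisson integral of $\pi v$. Therefore

$$V(x+iy)\le V(x)+C|y|,\qquad V(x+iy)=V(x)+(\alpha^*+o(1))|y|\ \text{ as }x+iy\to0.\tag{2.3}$$

**Lemma 1.** Fix $0<t<1$, $c>0$ and $b\ge0$, with $b<c$ if $\alpha=1$. There is $\kappa>0$ such that the following holds for all large $n$. If $0\le\omega\le t\Lambda(n,c)$ and $h(u)$ is $e^{bu^2}\cos\omega u$ or $e^{bu^2}\sin\omega u$, then some real polynomial $P$ of degree at most $n$, with the parity of $h$, satisfies

$$|P(u)-h(u)|\le e^{-\kappa n}\exp(c|u|^{2\alpha})\quad\text{for all real }u.$$

*Proof:* Write $z=x+iy$. On compact sets,
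$$|h(Xz)|\le\exp\{n(b_0x^2+t\alpha^*|y|+o(1))\},$$
where $b_0=b/c<1=\gamma$ if $\alpha=1$, and $b_0=0$ otherwise. Put $\Psi(z)=V(z)-b_0x^2-t\alpha^*|y|$.

By (2.2), there is $x_1>0$ with $\Psi(x)>0$ for $0<|x|\le1+2x_1$. By (2.3), $\Psi>0$ at nonreal points near $0$. So, for small $y_0>0$ and some $\kappa>0$, we have $\Psi\ge4\kappa$ on the boundaries $\Gamma_1,\Gamma_2$ of the rectangles $|x|\le1+jx_1$, $|y|\le y_0$, $j=1,2$.

Let $r_j=(j/J)^{1/(2\alpha)}$ and $V_J(z)=J^{-1}\sum_{j=1}^Jg(z/r_j)$. Since $g(z/r)$ is nonincreasing in $r$, we have $V_J\le V$, and $V_J\to V$ uniformly on compact sets. Fix $J$ with $V_J\ge V-\kappa$ on both contours.

The Chebyshev polynomials satisfy $\sinh(kg)\le|\mathsf T_k|\le e^{kg}$. Take $k=\lfloor n/J\rfloor$ and $Q(z)=\prod_{j}\mathsf T_k(z/r_j)$. Then $|Q|\le e^{nV}$ everywhere. For large $n$ we also have $|h(Xz)/Q(z)|\le e^{-2\kappa n}$ on both contours.

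Let $P(Xz)$ interpolate $h(Xz)$ at the zeros of $Q$, counted with multiplicity. By uniqueness, $P$ is real and has the parity of $h$. Hermite's formula reads

$$P(Xx)=h(Xx)\,\mathrm I(x\text{ inside }\Gamma_j)-\frac{Q(x)}{2\pi i}\oint_{\Gamma_j}\frac{h(Xz)\,dz}{Q(z)(z-x)}.$$

Each real $x$ is at distance at least $\min(y_0,x_1/2)$ from one of the contours. Use that contour and put $u=Xx$. By (2.2), the last term has modulus at most $Ce^{-2\kappa n}\exp(c|u|^{2\alpha})$. If $x$ is outside the contour, then $|u|\ge X$, and so $|h(u)|\le e^{bu^2}\le e^{-c_0n}\exp(c|u|^{2\alpha})$. Decreasing $\kappa$ completes the proof. □

Above the frequency $\Lambda$, an oscillation can be hidden from the moments.

**Lemma 2.** Fix $t>1$, $c>0$, a real even function $\chi\in C_c^\infty(\mathbb R)$, and a real cosine polynomial $q(u)=\sum_{k\ge1}q_k\cos ku$. Put $\omega=t\Lambda(n,c)$ and $w(u)=\exp(-c|u|^{2\alpha})/(1+u^2)$. For large $n$ there is an even function $r$ with $|r|\le n^{-2}w$ such that $\chi(u)q(\omega u)-r(u)$ is orthogonal on $\mathbb R$ to all polynomials of degree at most $n$.

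*Proof:* Let $P$ be a real polynomial of degree at most $n$. Normalize it so that the maximum of $|P(u)|\exp(-c|u|^{2\alpha})$ on $[-X,X]$ is $1$, attained at $u_0$. Off $[-X,X]$, the function $\log|P(z)|-nV(z/X)$ is subharmonic and bounded above. The maximum principle and (2.2) give

$$|P(z)|\le e^{nV(z/X)}.\tag{2.4}$$

Since $X^{2\alpha-1}/\Lambda$ is constant, (2.2)–(2.4) show that $|P(z)|\le C|P(u_0)|$ for $|z-u_0|\le1/\Lambda$. By Cauchy's estimate, $|P|\ge|P(u_0)|/2$ within distance $c_0/\Lambda$ of $u_0$. Thus

$$\int|P|w\,du\ge\frac{c_0}{\Lambda X^2}\ge c_0n^{-2}.\tag{2.5}$$

For $k\ge1$ put $Z(z)=P(z)e^{ik\omega z}$. By (2.3) and (2.4), $|Z(x+iy)|\le Ce^{-c_0\Lambda y}$ for $x\in\operatorname{supp}\chi$ and $0\le y\le1$. Define

$$I(y)=\sum_{j=0}^9\frac{(iy)^j}{j!}\int\chi^{(j)}(x)Z(x+iy)\,dx.$$

After integration by parts, its derivative telescopes to
$$I'(y)=-i\frac{(iy)^9}{9!}\int\chi^{(10)}(x)Z(x+iy)\,dx.$$
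Hence $|I(0)|\le|I(1)|+\int_0^1|I'|\le C\Lambda^{-10}\le Cn^{-5}$. Together with (2.5), this gives for large $n$

$$\Big|\int P(u)\chi(u)q(\omega u)\,du\Big|\le n^{-2}\int|P|w\,du.$$

Extend this functional of $P$ to $L^1(w\,du)$ by the Hahn–Banach theorem. The extension is integration against a function $r$ with $|r|\le n^{-2}w$. The even part of $r$ has the required properties. □

Next we find how many moments the counts can supply. As in Tucker (1963), we use moments of a tilted measure $e^{-s\lambda}dF$. For $a>0$ define

$$\begin{aligned}&\alpha=1:&&\theta=\operatorname{arsinh}\sqrt a,\quad R=1+a,\quad d=\sqrt{a(1+a)},\quad s=d-a,\quad\nu=\ell/(2\theta);\\&\alpha>1:&&d=a,\quad s=1,\quad\nu=\frac{\alpha}{\alpha-1}\,\frac\ell{\log\ell}.\end{aligned}\tag{2.6}$$

In both cases

$$\Omega_T=\Lambda(2\nu,d)=2\Lambda(\nu,d/2).\tag{2.7}$$

For $\alpha=1$ we use the Laguerre polynomials $L_j$. Laguerre expansions and complex generating functions are also applied to Poisson mixtures by Polyanskiy and Wu (2021) and Teh and Polyanskiy (2023). With $z(\zeta)=R-d(1+\zeta)/(1-\zeta)$, the Laguerre generating function gives

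$$e^{\lambda(z(\zeta)-1)}=(1-\zeta)\sum_{j\ge0}\zeta^jL_j(2d\lambda)e^{-s\lambda},\qquad|\zeta|<1.\tag{2.8}$$

Note that $R=\cosh^2\theta$ and $d=\sinh\theta\cosh\theta$. Evaluating the Möbius map $z$ at the real endpoints shows that

$$z\text{ maps }|\zeta|\le e^{-\theta}\text{ onto }|z|\le\sqrt R,\quad\text{and }|\zeta|\le e^{-2\theta}\text{ onto }|z-\tfrac12|\le\tfrac12.\tag{2.9}$$

From now on $\varepsilon=\ell/\sqrt T$.

**Lemma 3.** Fix $a>0$, $K$ and $0<t<1$, and put $n=\lfloor t\nu\rfloor$. There is $\delta>0$ such that the following holds for large $T$. Suppose that $\int\exp(a\lambda^\alpha)dF\le K$. Let $G$ be any distribution on $[0,\infty)$ with $|\sqrt{p_G(k)}-\sqrt{p_F(k)}|\le2\varepsilon$ for all $k$. If $\deg P\le n$ and $|P(\lambda)|e^{-s\lambda}\le4\exp(a\lambda^\alpha)$ on $[0,\infty)$, then

$$\Big|\int P(\lambda)e^{-s\lambda}\,d(G-F)\Big|\le T^{-\delta}.$$

*Proof:* The hypothesis gives

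$$|p_G(k)-p_F(k)|\le4\varepsilon\sqrt{p_F(k)}+4\varepsilon^2.\tag{2.10}$$

Suppose first that $\alpha=1$. Let $\psi_j(k)$ be the coefficient of $\zeta^j$ in $z(\zeta)^k/(1-\zeta)$. By (2.8), $E\{\psi_j(N)\mid\lambda\}=L_j(2d\lambda)e^{-s\lambda}$. Choose $\theta<\theta'<\theta/t$. By (2.9) and Cauchy's estimate on the circles of radii $e^{-\theta'}$ and $e^{-2\theta'}$,

$$|\psi_j(k)|\le Ce^{-c_0k}\min\big(e^{j\theta'}R^{k/2},\,e^{2j\theta'}\big).$$

Also $p_F(k)\le KR^{-k}$, because $ER^N=\int e^{a\lambda}dF$. So (2.10) yields, for $j\le n$,

$$\Big|\int L_j(2d\lambda)e^{-s\lambda}d(G-F)\Big|\le C\big(\varepsilon e^{n\theta'}+\varepsilon^2e^{2n\theta'}\big)\le T^{-c_0}.$$

Expand $P=\sum_{j\le n}c_jL_j(2d\lambda)$. Since $|P|\le4e^{d\lambda}$, we have
$$|c_j|\le4\int_0^\infty|L_j(x)|e^{-x/2}dx\le C(j+1).$$
The last step uses the Cauchy–Schwarz inequality and $\int_0^\infty(1+x^2)L_j^2e^{-x}dx\le C(j+1)^2$, which follows from the three-term recurrence. Summing over $j$ proves this case.

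Now suppose that $\alpha>1$, and write $P=\sum_{k\le n}c_k\lambda^k$. The integral equals $\sum c_kk!\{p_G(k)-p_F(k)\}$. A polynomial of degree $n$ bounded by $1$ on $[0,1]$ has coefficients at most $C^n$. Since $|P|\le C^n$ on $[0,n^{1/\alpha}]$, it follows that $|c_k|\le C^nn^{-k/\alpha}$. Moreover $p_F(k)\le m_k/k!$ and $m_k\le K(Ck)^{k/\alpha}$. By (2.10), the modulus of the integral is at most

$$C^n\big(\varepsilon\,n^{n(1-1/\alpha)/2}+\varepsilon^2n^{n(1-1/\alpha)}\big)=T^{-(1-t)/2+o(1)}.\qquad\square$$

## 3. The Adaptive Mixed Lognormal Estimator

We now define $\tilde F$ and derive its basic properties. The construction does not involve $\alpha$, $a$, $B$ or $K$. Assume $\ell\ge4$.

For a distribution $G$ on $[0,\infty)$, let $G^\circ$ be the distribution function of $\pm\sqrt\lambda$, where the sign is fair and independent of $\lambda$. Its characteristic function is $\phi_G(\omega)=\int\cos(\omega\sqrt\lambda)\,dG$, and $\|G-F\|=2\|G^\circ-F^\circ\|$. The first condition in (1.4) says that $F^\circ$ has a density bounded by $B$. We also put

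$$\operatorname{osc}_G(h)=\sup_{u\ge0}P_G(u\le\sqrt\lambda\le u+h).$$

With $\mathsf H_m$ the Hermite polynomials, define

$$\psi(n,\omega)=\sum_{j=0}^n\frac{(-1)^j\omega^{2j}(n)_j}{(2j)!}=\frac{\mathsf H_{2n}(\omega/2)}{\mathsf H_{2n}(0)},\qquad\hat\phi(\omega)=\frac1T\sum_{i=1}^T\psi(N_i,\omega).$$

Then $E\{\psi(N,\omega)\mid\lambda\}=\cos(\omega\sqrt\lambda)$, and for $\omega\ge0$

$$|\psi(n,\omega)|\le(2+\omega)e^{\omega^2/8}.\tag{3.1}$$

To verify (3.1), let $y(x)=e^{-x^2/2}\mathsf H_{2n}(x)/\mathsf H_{2n}(0)$. By Hermite's equation, $y'^2+(4n+1-x^2)y^2$ decreases on $x\ge0$ from the value $4n+1$. Thus $y^2\le2$ when $x^2\le2n+\frac12$. For larger $x$, the inequality $|\mathsf H_m(x)|\le(2^mm!)^{1/2}e^{x^2/2}$ of Indritz (1961) gives $y^2\le4^n/\binom{2n}n\le2n+1\le1+x^2$.

Put $\Omega_0=\lfloor2\sqrt\ell\rfloor-1$. Let $\mathcal C$ be the set of distributions $G$ on $[0,\infty)$ such that, for all $k$,

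$$\big|\sqrt{p_G(k)}-\sqrt{\hat p(k)}\big|\le\varepsilon,\qquad\Big|\sum_{j\le k}\{p_G(j)-\hat p(j)\}\Big|\le\varepsilon,\qquad\int_0^{\Omega_0}|\phi_G-\hat\phi|\,d\omega\le\ell^{-6}.\tag{3.2}$$

**Lemma 4.** For every $F$ we have $P(F\notin\mathcal C)\le CT^{-2}$, with $C$ absolute.

*Proof:* We may take $T$ large. By Chernoff's bound, a relative frequency $\hat\pi$ with mean $\pi$ satisfies $P(|\sqrt{\hat\pi}-\sqrt\pi|>x)\le2e^{-Tx^2}$. Apply this with $x=\varepsilon/2$ to the at most $T$ values with $p_F(k)\ge1/T$. Divide the other values into at most $T+1$ groups of probability at most $2/T$, and apply it to each group. For a value in such a group, both square roots in (3.2) are then at most $\varepsilon$. So the first condition fails with probability at most $CTe^{-\ell^2/4}$.

The second condition fails with probability at most $Ce^{-2\ell^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

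By (3.1), the integral in the third condition has mean at most $C\ell e^{-\sqrt\ell/2}$ when $G=F$. Changing one observation changes it by at most $C\ell e^{-\sqrt\ell/2}T^{-1/2}$. McDiarmid's inequality bounds the probability of failure by $\exp(-c_0\ell^{-14}e^{\sqrt\ell})$. □

If $\mathcal C$ is empty, let $\tilde F$ be the standard lognormal distribution. Otherwise let $\hat\Omega$ be the largest integer $\Omega\le\ell$ such that

$$\int_0^\Omega|\phi_G-\phi_{G'}|\,d\omega\le2\ell^{-6}\quad\text{for all }G,G'\in\mathcal C.\tag{3.3}$$

By (3.2), $\sqrt\ell\le\Omega_0\le\hat\Omega\le\ell$.

We smooth at this frequency with the classical Favard kernel $W$. Its Fourier transform is $M(\xi)=(\pi\xi/2)\cot(\pi\xi/2)$ for $|\xi|\le1$ and zero elsewhere. Put

$$e_1(u)=\mathrm I(u\ge0)-\int_{-\infty}^uW,\qquad e_2(u)=\int_{-\infty}^ue_1.$$

The transforms of $W,e_1,e_2$ are $M$, $(1-M)/(i\xi)$ and $(M-1)/\xi^2$. These are continuous and have derivatives of bounded variation, so all three functions are $O((1+u^2)^{-1})$. The function $e_1$ is odd away from $0$. It is the error of the best $L^1$ approximation of a unit step by functions of exponential type $1$, and $\int|e_1|=\pi/2$ (see Vaaler, 1985).

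Let $\hat W(u)=\hat\Omega W(\hat\Omega u)$ and $D(G)=2\|G^\circ-\hat W*G^\circ\|$. We have

$$(G^\circ-\hat W*G^\circ)(u)=\int e_1(\hat\Omega(u-x))\,dG^\circ(x).$$

The positive and negative parts of $e_1$ each have integral $\pi/4$. Therefore

$$D(G)\le C\operatorname{osc}_G(1/\hat\Omega)\ \text{ for all }G,\qquad D(F)\le\frac{\pi B}{2\hat\Omega}\ \text{ for }F\in\mathcal F.\tag{3.4}$$

The estimator is defined in three steps.

1. Choose $G_0\in\mathcal C$ with $D(G_0)\le\inf_{\mathcal C}D+\ell^{-3}$. Put $S=\hat W*G_0^\circ$ and $\tau=\hat\Omega^{-1/4}D(G_0)+\hat\Omega^{-3/2}$.
2. Let $U$ be a primitive of $S$, and let $\bar U$ be its greatest convex minorant on $\mathbb R$. Define $\bar F$ by $\bar F^\circ=\bar U'$.
3. Among the mixtures (1.3) within distance $\tau$ of $\bar F$, let $\tilde F$ be one that reproduces $\hat m_1,\dots,\hat m_k$ for the largest possible $k\ge0$.

Our results hold for any such choices. Measurability is automatic because the sample space is countable. We make no claim about computational cost.

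We first check Step 2, using the argument of Marshall (1970). The function $S$ is continuous, has limits $0$ and $1$, and satisfies $S(-u)=1-S(u)$. Let $Y=e_1(\hat\Omega\,\cdot)*G_0^\circ$. Then $Y'=G_0^\circ-S$ almost everywhere, and $Y$ has a primitive bounded by $\hat\Omega^{-2}\int|e_2|$. Landau's inequality $\|h'\|^2\le4\|h\|\|h''\|$ gives $\|Y\|\le C\sqrt{D(G_0)}/\hat\Omega$.

The function $U_0=U+Y$ is a primitive of $G_0^\circ$, so it is convex. Hence $U_0-\|Y\|\le\bar U\le U_0+\|Y\|$. Since $\tau\ge2\sqrt{D(G_0)}\,\hat\Omega^{-7/8}$, we get

$$\|\bar U-U_0\|\le C\tau\ell^{-1/16}.\tag{3.5}$$

Where $\bar U=U$, the convex function $\bar U$ is differentiable with derivative $S$. Elsewhere it is locally affine. With (3.5) and symmetry, this shows that $\bar U'$ is a continuous symmetric distribution function.

On a maximal interval $(u_1,u_2)$ where $\bar U<U$, we have $\bar U'=S(u_1)=S(u_2)$, with limits taken at infinite endpoints. Since $F^\circ$ is nondecreasing, it follows that

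$$\|\bar F^\circ-F^\circ\|\le\|S-F^\circ\|.\tag{3.6}$$

Step 3 rests on Carriere's construction. Let $H$ be a continuous distribution with bounded support in $[0,\infty)$. Lemma 2b and Theorem 3a of Carriere (1993), applied to the moments of $H$, give for each $\rho$ a mixture (1.3) with the same first $2\rho-1$ moments. By the Fréchet–Shohat and Pólya theorems, these mixtures converge uniformly to $H$. Taking for $H$ a truncation of $\bar F$ shows that Step 3 has candidates. The largest $k$ exists because $\hat m_k=0$ for $k>\max N_i$.

Next we bound the error when $F\in\mathcal C$. Put $Z=\hat W*(G_0^\circ-F^\circ)$. Fourier inversion and (3.3) give $\|Z'\|\le\ell^{-6}$.

The average of $G^\circ$ over an interval of length $\ell^3$ is the mean of an $\ell^{-3}$-Lipschitz function of $\pm\sqrt\lambda$. Since $E\{|\sqrt N-\sqrt\lambda|\mid\lambda\}\le1$, replacing $\lambda$ by $N$ changes this mean by at most $\ell^{-3}$. By the second condition in (3.2), all such averages of $G_0^\circ-F^\circ$ are $O(\ell^{-3})$. The same is then true of $Z$, and so $\|Z\|\le C\ell^{-3}$. Now (3.6) gives

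$$\|\bar F-F\|\le D(F)+C\ell^{-3}.\tag{3.7}$$

Also $\|\tilde F-\bar F\|\le\tau$ and $D(G_0)\le D(F)+\ell^{-3}$.

Finally we consider the moments $\tilde m_k=\int\lambda^kd\tilde F$. Suppose that $F$ is continuous with all moments finite, and fix $k$. By Lemma 4, almost surely $F\in\mathcal C$ for all large $T$. Then $\|\bar F-F\|\to0$ by (3.4) and (3.7). Note that $\ell^{-3/2}\le\tau\to0$.

Let $0\le\chi\le1$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. Define $A$ by $A^{2k+1}=\ell^{1/20}$, and put $\varphi_j(u)=u^{2j}\chi(u/A)$ for $0\le j\le k$. Two integrations by parts and (3.5) give

$$\Big|\int\varphi_j\,d(\bar F^\circ-G_0^\circ)\Big|\le CA^{2k+1}\tau\ell^{-1/16}=o(\tau).$$

The Fourier transform of $\varphi_j$ is bounded by $CA^{2k+1}\min(1,|\omega|^{-3})$. Hence (3.3) gives

$$\Big|\int\varphi_j\,d(G_0^\circ-F^\circ)\Big|\le CA^{2k+1}(\ell^{-6}+\hat\Omega^{-2})=o(\tau).$$

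Because all moments are finite, $\int\varphi_jdF^\circ-m_j$ is smaller than every power of $1/\ell$. By the law of the iterated logarithm, so is $\hat m_j-m_j$, almost surely. Thus $\int\varphi_jd\bar F^\circ=\hat m_j+o(\tau)$ for $0\le j\le k$, where $\hat m_0=1$.

Fix $A_0$ with $F(A_0^2)>0$ and consider

$$dH^\circ(u)=\Big\{\chi(u/A)+\chi(u/A_0)\sum_{i=0}^kx_iu^{2i}\Big\}d\bar F^\circ(u).$$

The matrix with entries $\int u^{2i+2j}\chi(u/A_0)\,d\bar F^\circ$ converges to a positive definite matrix, since $F$ is continuous. We can therefore choose $x_i=o(\tau)$ so that $\int u^{2j}dH^\circ=\hat m_j$ for $0\le j\le k$. For large $T$, $H$ is then a continuous distribution with bounded support, and $\|H-\bar F\|=o(\tau)$. Carriere's construction applied to $H$ gives a candidate in Step 3 that reproduces $k$ moments. We have proved the following.

**Theorem 5.** a) If $F\in\mathcal C$, then $\|\tilde F-F\|\le(1+\hat\Omega^{-1/4})D(F)+C\hat\Omega^{-3/2}$, with $C$ absolute.

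b) If $F$ is continuous with all moments finite, then for each $k$, almost surely $\tilde m_k=\hat m_k$ for all large $T$. □

## 4. Asymptotic Results

We first show that $\hat\Omega$ adapts to the tail of $F$. The members of $\mathcal C$ need not satisfy any tail bound, so we compare them through nonnegative polynomials.

**Lemma 6.** Fix a class $\mathcal F$ and $0<t<1$. For large $T$, if $\mathcal C$ contains some $F\in\mathcal F$, then $\hat\Omega\ge\lfloor t^2\Omega_T\rfloor$.

*Proof:* If $a=0$ or $\alpha<1$, use $\hat\Omega\ge\Omega_0$. Otherwise let $n=\lfloor t\nu\rfloor$ and $0\le2\omega\le t^2\Omega_T$. By (2.7), $\omega\le t\Lambda(n,d/2)$ for large $T$.

Apply Lemma 1 with $b=s/2$ and $c=d/2$, square the resulting polynomial, and put $\lambda=u^2$. Note that $d\lambda^\alpha-s\lambda\le a\lambda^\alpha$. We obtain a polynomial $P(\lambda)$ of degree at most $n$, nonnegative on $[0,\infty)$, with

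$$|P(\lambda)e^{-s\lambda}-\cos^2(\omega\sqrt\lambda)|\le3e^{-\kappa n}\exp(a\lambda^\alpha).$$

Let $G\in\mathcal C$, and define $x_n$ by $ax_n^\alpha=\kappa n/2$. Using first $P\ge0$ and then Lemma 3, we get

$$\begin{aligned}\int\cos^2(\omega\sqrt\lambda)\,dG&\le\int Pe^{-s\lambda}dG+3e^{-\kappa n/2}+1-G(x_n)\\&\le\int\cos^2(\omega\sqrt\lambda)\,dF+T^{-\delta}+Ce^{-\kappa n/2}+1-G(x_n).\end{aligned}$$

By (3.2), for large $T$,
$$1-G(x_n)\le2P_G(N>x_n/2)\le2P_F(N>x_n/2)+4\varepsilon.$$
Every moment of $N$ is bounded over $\mathcal F$. So all the error terms are uniformly smaller than every power of $1/\ell$.

The same argument applies to $\sin^2$, because the square of an odd polynomial in $u$ is also a polynomial in $\lambda$. Since $\cos2y=2\cos^2y-1=1-2\sin^2y$, the two inequalities give $|\phi_G(2\omega)-\phi_F(2\omega)|\le\ell^{-7}$. As $\Omega_T=o(\ell)$, condition (3.3) holds at $\lfloor t^2\Omega_T\rfloor$. □

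We can now state the main theorem. Part b) contains all the conclusions of Carriere's Theorem 5, for the present estimator and without moment determinacy. Parts c) and d) prove (1.6).

**Theorem 7.** a) There is an absolute constant $C$ such that, for every distribution $F$ on $[0,\infty)$,

$$P\Big(\|\tilde F-F\|>C\{\operatorname{osc}_F(\ell^{-1/2})+\ell^{-3/4}\}\Big)\le CT^{-2}.$$

b) If $F$ is continuous, then $\|\tilde F-F\|\to0$ almost surely and in $r$th mean for every $r>0$. Also $\int h\,d\tilde F\to\int h\,dF$ almost surely for bounded continuous $h$. If in addition all moments of $F$ are finite, then $\tilde m_k\to m_k$ almost surely for every $k$.

c) For every class $\mathcal F$,

$$\limsup_{T\to\infty}\ \Omega_T\sup_{F\in\mathcal F}E\|\tilde F-F\|\le\frac{\pi B}2.$$

For each $F\in\mathcal F$, also $\limsup\Omega_T\|\tilde F-F\|\le\pi B/2$ almost surely.

d) For every class $\mathcal F$,

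$$\liminf_{T\to\infty}\ \Omega_T\inf_{\hat F}\sup_{F\in\mathcal F}E\|\hat F-F\|\ge\frac{\pi B}2.$$

*Proof:* a) Combine Lemma 4, Theorem 5a, (3.4) and $\hat\Omega\ge\sqrt\ell$.

b) For continuous $F$, $\operatorname{osc}_F(h)\to0$ as $h\to0$. Use a), the Borel–Cantelli lemma and bounded convergence. For the moments, use Theorem 5b and the strong law of large numbers.

c) Theorem 5a, (3.4) and Lemma 6 give $\|\tilde F-F\|\le(1+o(1))\pi B/(2t^2\Omega_T)$ on the event $F\in\mathcal C$, uniformly over $\mathcal F$. Apply Lemma 4 and let $t\uparrow1$.

d) We use Le Cam's two-point method. If $a>0$ and $\alpha\ge1$, take $\alpha'=\alpha$ and $a'>a$. Otherwise take $\alpha'=1$ and $a'>0$. In this proof $d,\theta,R,\nu,\Lambda$ and $\Omega_T'$ are computed from $(\alpha',a')$. The ratio $\Omega'_T/\Omega_T$ does not depend on $T$. It tends to $1$ as $a'$ decreases to $a$ in the first case, and to $0$ in the second.

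Put $w_0(u)=\exp(-a'|u|^{2\alpha'})$. For small $\delta>0$ define an even probability density by

$$f_0(u)=\begin{cases}B/2,&|u|\le2\delta,\\B-\delta,&2\delta<|u|\le u_1,\\\delta(1+|u|)w_0(u),&|u|>u_1,\end{cases}$$

where $u_1$ is fixed by normalization. As $\delta\to0$, $u_1\to1/(2B)$. By our assumption on $K$, we can fix $\delta$ so that

$$\int\exp(a|u|^{2\alpha})f_0\,du<K,\qquad\delta(1+|u|)w_0\le f_0\le B-\delta.$$

Let $0\le\chi\le1$ be smooth and even, equal to $1$ on $[-\delta,\delta]$ and to $0$ off $[-2\delta,2\delta]$. Let $q$ be a Fejér mean of $\operatorname{sgn}\cos u$, so that $|q|\le1$. Fix $t>1$, and put $n=\lceil t\nu\rceil$ and $\omega=t\Lambda(2n,d)$. By (2.7), $\omega\le t^2\Omega_T'$ for large $T$.

Apply Lemma 2 with degree $2n$, with $c=d$, and with the cutoff $\chi(u)e^{-(d-a')u^2}$. Multiply the result by $Be^{(d-a')u^2}/(2t)$. Recalling that $d=a'$ when $\alpha'>1$, we obtain an even function $h$ such that

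$$\Big|h(u)-\frac B{2t}\chi(u)q(\omega u)\Big|\le\frac{Cw_0(u)}{n^2(1+u^2)},\qquad\int u^{2j}e^{-(d-a')u^2}h(u)\,du=0\quad(0\le j\le n).\tag{4.1}$$

Let $\Delta$ be the image of $h(u)\,du$ under $\lambda=u^2$, and define $p_\Delta$ as in (1.1). Put
$$\mathcal G(z)=\int e^{\lambda(z-1)}d\Delta=\sum_k p_\Delta(k)z^k,\qquad\mu=\mathcal G(1)=\int h.$$
By (4.1), $\int\exp(a'\lambda^{\alpha'})\,d|\Delta|\le C$.

If $\alpha'>1$, the moments of $\Delta$ of orders $0,\dots,n$ vanish. Thus $\mu=0$, and expanding $\mathcal G$ in powers of $z-1$ gives

$$\sum_k|p_\Delta(k)|\le\sum_{j>n}\frac{2^j}{j!}\int\lambda^jd|\Delta|\le\sum_{j>n}C^jj^{-j(1-1/\alpha')}=T^{-t+o(1)}.\tag{4.2}$$

If $\alpha'=1$, integrate (2.8) against $\Delta$. The terms with $j\le n$ vanish, and $|L_j(x)|\le e^{x/2}$ for $x\ge0$. Hence $|\mathcal G(z(\zeta))|\le C|\zeta|^n$ for $|\zeta|\le e^{-\theta}$. By (2.9) and Parseval's identity,

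$$|\mu|\le Ce^{-2n\theta}\le CT^{-t},\qquad\sum_kp_\Delta(k)^2R^k\le Ce^{-2n\theta}\le CT^{-t}.\tag{4.3}$$

Let $F_\pm$ be the laws of $u^2$ under the densities $f_0\pm(h-\mu f_0)$. These functions integrate to $1$, and by (4.1) they lie between $0$ and $B$ for large $T$. Also $\int\exp(a|u|^{2\alpha})h\,du\to0$, by (4.1) and the Riemann–Lebesgue lemma. So $F_\pm\in\mathcal F$ for large $T$.

Their count distributions are $p_0\pm(p_\Delta-\mu p_0)$, where $p_0$ corresponds to $f_0$. If $\alpha'>1$, these are at total variation distance $o(1/T)$, by (4.2). If $\alpha'=1$, then

$$p_0(k)\ge\frac{\delta}{k!}\int|u|^{2k+1}e^{-Ru^2}du=\delta R^{-k-1},$$

and (4.3) shows that both have chi-square divergence $o(1/T)$ from $p_0$. In either case, the total variation distance between the two laws of the whole sample tends to $0$. Every estimator therefore has risk at least $(\frac12-o(1))\|F_+-F_-\|$ at one of $F_\pm$.

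At $\lambda=(\pi/(2\omega))^2$,

$$F_+(\lambda)-F_-(\lambda)=4\int_0^{\pi/(2\omega)}(h-\mu f_0)\,du=\frac{2B}{t\omega}\Big(\int_0^{\pi/2}q\,du+o(1)\Big).$$

The lower limit in d) is thus at least $Bt^{-3}(\Omega_T/\Omega_T')\int_0^{\pi/2}q\,du$. The integral tends to $\pi/2$ as the order of the Fejér mean increases. Letting $t\downarrow1$ and letting $a'$ decrease completes the proof. □

We end with the estimators of Lindsay and Carriere themselves. Let $\hat\rho$ be the largest $\rho$ for which the matrices $(\hat m_{i+j})$ and $(\hat m_{i+j+1})$, $0\le i,j<\rho$, are positive definite. Both estimators reproduce $\hat m_1,\dots,\hat m_{2\hat\rho-1}$, whichever admissible smoothing parameter is used.

**Theorem 8.** Fix a class $\mathcal F$ with $a>0$ and $\alpha>\frac12$. Put $n_T=\ell$ if $\alpha\le1$ and $n_T=\ell/\log\ell$ if $\alpha>1$. There is $C$ such that, for each $F\in\mathcal F$, the following holds with probability at least $1-CT^{-2}$. Every distribution $H$ on $[0,\infty)$ with moments $\hat m_1,\dots,\hat m_{2\hat\rho-1}$ satisfies

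$$\|H-F\|\le Cn_T^{-(1-1/(2\alpha))}.$$

In particular, both estimators have the minimax order $1/\Omega_T$ when $\alpha\ge1$.

*Proof:* Take $T$ large. Let $n=\lfloor\delta n_T\rfloor$ for a small fixed $\delta>0$, and define $A$ by $aA^\alpha=4n$. Let $F_A$ be the law of $x=\lambda/A$ given $\lambda\le A$, with expectation $E_A$. Define a linear functional on polynomials by $\hat Ex^j=\hat m_j/A^j$.

For $j\le2n$, the function $(\lambda/A)^j\exp(-a\lambda^\alpha)$ decreases on $\lambda\ge A$. Hence $|m_j/A^j-E_Ax^j|\le Ce^{-4n}$.

The Poisson bound $E(N^p\mid\lambda)\le(\lambda+p)^p$ gives $(EN^{16n})^{1/(16n)}\le CA(1+n^{1-1/\alpha})$. For small $\delta$, it follows that $EN^{8j}\le T^{1/2}A^{8j}$ for $j\le2n$. The Marcinkiewicz–Zygmund inequality gives $E|\hat m_j-m_j|^8\le CT^{-7/2}A^{8j}$. Apply Markov's inequality at level $T^{-1/8}A^j$, and take $\delta$ so small that $T^{-1/8}\le e^{-4n}$. With probability at least $1-CT^{-2}$,

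$$|\hat Ex^j-E_Ax^j|\le Ce^{-4n}\qquad(0\le j\le2n).\tag{4.4}$$

We work on this event.

Let $Q_j$ be the monic orthogonal polynomials of $F_A$, and let $k$ be the first index with $E_AQ_k^2\le4^{-n}$. Comparison with $(x-\frac12)^n$ shows that $k\le n$. Write $|P|_1$ for the sum of the absolute coefficients of $P$. The zeros of $Q_j$ lie in $[0,1]$, so $|Q_j|_1\le2^j$. Expanding in the $Q_j$ gives $|P|_1^2\le16^nE_AP^2$ when $\deg P<k$. By (4.4),

$$|\hat EP^2-E_AP^2|\le e^{-n}E_AP^2\qquad(\deg P<k).\tag{4.5}$$

If $\deg P<k-1$, then $|P|_1^2=|xP|_1^2\le16^nE_A(xP^2)$. So $\hat E(xP^2)>0$ for such $P\ne0$. Therefore $\hat\rho\ge k-1$, and the law $H_A$ of $\lambda/A$ under $H$ agrees with $\hat E$ up to degree $2k-3$.

Let $G_j$ be the $j$-point Gauss quadrature rule of $F_A$. The error of $G_k$ on a smooth function $h$ is $h^{(2k)}(\xi)E_AQ_k^2/(2k)!$ for some $\xi\in[0,1]$. Cauchy's estimate for $h(x)=\cos(\omega\sqrt x)-1$ yields

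$$|\phi_{G_k}(\omega)-\phi_{F_A}(\omega)|\le4^{-n}\{\cosh(\sqrt2\,\omega)-1\}.$$

The density of $F_A^\circ$ is at most $2B\sqrt A$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives

$$\|G_k-F_A\|\le C\int_0^{n/2}\frac{|\phi_{G_k}-\phi_{F_A}|}{\omega}\,d\omega+\frac{C\sqrt A}n\le\eta,\qquad\eta=Cn^{-(1-1/(2\alpha))}.$$

Thus each atom of $G_k$ has mass at most $2\eta$. In particular $k\ge3$.

Let $y_1<\dots<y_{k-1}$ be the nodes of $G_{k-1}$, and put $y_0=-\infty$, $y_k=\infty$. For each node, the indicators of $(-\infty,y_i]$ and $[y_i,\infty)$ have polynomial majorants on $\mathbb R$ of degree at most $2k-4$ that agree with them at all the nodes. These are the Chebyshev–Markov–Stieltjes polynomials (Szegő, 1975, Section 3.41). They are nonnegative, hence sums of squares, so (4.5) applies to them. For each $G\in\{G_k,F_A,H_A\}$ we obtain

$$G(y_i)\le G_{k-1}(y_i)+e^{-n},\qquad G(y_i-)\ge G_{k-1}(y_i-)-e^{-n}.\tag{4.6}$$

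By interlacing, $(y_{i-1},y_{i+1})$ contains exactly two nodes of $G_k$. So (4.6) with $G=G_k$ shows that each atom of $G_{k-1}$ has mass at most $4\eta+2e^{-n}$. By (4.6) and monotonicity, both $F_A$ and $H_A$ are then within $4\eta+3e^{-n}$ of $G_{k-1}$. Since $1-F(A)\le Ke^{-4n}$, we conclude that $\|H-F\|\le C\eta$. □

For $\frac12<\alpha<1$, the bound in Theorem 8 is of larger order than the minimax risk. We do not claim that it is sharp in that range.
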